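# Speed Limits for Descent in the Fermat Location Problem

Claude

*Autonomous unpublished manuscript*

*In the Fermat location problem one minimizes a weighted sum of Euclidean distances to m given points (vertices), here assumed noncollinear. Ostresh showed that a step cannot increase this sum if it ends in a certain ball about the Weiszfeld iterate, or in the convex hull of certain iterates formed by deleting vertices. This paper asks how fast an algorithm confined to these regions can be, even if it knows the solution in advance. We prove: (1) the best worst-case relative error after N steps is of order 1/N. A simple rule that deletes the nearest vertices first attains 32/N from every starting point, while on some three-vertex problem every such algorithm, started at the center of gravity, errs by more than 1/(20N); (2) on every problem and from every start, N steps of this rule achieve at least 1/100 of the descent of any N steps in the balls; (3) near a minimum that is not a vertex, and apart from one isotropic planar case, the least number of steps in the balls that reach the minimum exactly from a given direction is ⌈ρ⌉ or ⌈ρ⌉ + 1, where ρ is an explicit Rayleigh quotient. Examples are given, one of which shows that the nearest-vertex procedure proposed by Ostresh can converge to a nonoptimal point.*

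---

Given finitely many weighted points in Euclidean space, the Fermat location problem calls for a point of least total weighted distance from them. Its solution is the Weber point of location theory and the geometric median of statistics. The classical method is the iteration of WEISZFELD,[14] whose convergence proof was corrected by KUHN[7] and whose local rate was found by KATZ.[6]

OSTRESH[10] showed that the descent property of this iteration belongs to a large family of steps. The next iterate may lie anywhere in the ball that is centered at the Weiszfeld iterate and passes through the current point. It may also lie anywhere in the convex hull of a set of iterates obtained by deleting vertices while retaining their weights. The first region contains the lengthened steps of Ref. [11], an idea pursued by DREZNER.[4] The second contains the step away from a vertex later used by VARDI AND ZHANG.[13] Ostresh hoped that these regions would serve to establish descent for very fast nongradient methods.

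Much has since been learned about speed. BECK AND SABACH[1] proved an $O(1/N)$ rate for a suitably started Weiszfeld algorithm, and $O(1/N^2)$ for an accelerated variant, with constants that depend on the data. PILLUTLA, KAKADE AND HARCHAOUI[12] analyzed a smoothed iteration. COHEN, LEE, MILLER, PACHOCKI AND SIDFORD[2] gave a randomized interior point method that attains relative error $\epsilon$ in time $O(mp\log^3(m/\epsilon))$ in dimension $p$.

It does not appear to have been asked how much speed Ostresh's regions *permit*. Lower bounds in optimization usually restrict the information available to an algorithm, as in NEMIROVSKY AND YUDIN,[9] or confine it to the gradient direction, as in MA AND CHEN.[8] We do neither. The algorithm may know the solution and plan all its steps together, provided each step ends in the permitted region. For the ball, this is the same freedom that DEMPSTER, LAIRD AND RUBIN[3] allow a "generalized" EM algorithm: one need only avoid increasing a majorizing function.

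We show that all such sequences obey a speed limit (Theorem 1). It leads to a comparison with the Weiszfeld algorithm (Theorem 2) and to a local count of steps that is exact to within one (Theorem 3). We then give a deletion rule that is optimal up to a constant factor in the worst case among all the permitted algorithms (Theorem 4), and that obtains a fixed fraction of the descent of every algorithm in the balls on each individual problem (Theorem 5). In particular, Ostresh's regions cannot certify a method whose worst-case number of steps is polylogarithmic in $1/\epsilon$.

## 1. FORMALIZATION

LET $A_i$, $i\in I=\{1,\dots,m\}$, be distinct noncollinear *vertices* in $E^p$, with positive *weights* $w_i$ of total $w$. Put
$$r_i(P)=\|P-A_i\|,\qquad f(P)=\sum_i w_ir_i(P),$$
and let $M$ be the unique minimum point of $f$. For $P\ne A_i$ put $u_i(P)=(P-A_i)/r_i(P)$. For $J\subseteq I$ write $w_J=\sum_J w_j$ and $f_J=\sum_J w_jr_j$. If $P\neq A_j$ for all $j\in J$, define
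$$G_J=\sum_{J}w_ju_j,\qquad s_J=\sum_J w_j/r_j,\qquad a_J=\|G_J\|-w_K,$$
where $K=I-J$ is the set of *deleted* vertices. Quantities written without an argument are evaluated at the current point $P$. We write $t_+=\max(t,0)$ and read $0/0$ as $0$.

We use the classical optimality test (see Ref. [7]): if $K=\{i:A_i=P\}$, then $P=M$ iff $a_J\le0$.

Ostresh's theorems can be expressed through the functions
$$\phi_J(Q)=f(P)+G_J\cdot h+\tfrac12s_J\|h\|^2+w_K\|h\|,\qquad h=Q-P,$$
defined for each nonempty $J$ as above. From $r_j(Q)^2=r_j^2+2r_ju_j\cdot h+\|h\|^2$ we get the identity that underlies his proofs and Weiszfeld's:
$$\phi_J(Q)-f(Q)=\sum_{J}w_j\frac{(r_j(Q)-r_j)^2}{2r_j}+\sum_K w_k\bigl(\|h\|+r_k-r_k(Q)\bigr).\tag{1}$$
Every term on the right is nonnegative. The same calculation, together with convexity, gives
$$f_J(P)+G_J\cdot h\le f_J(Q)\le f_J(P)+G_J\cdot h+\tfrac12s_J\|h\|^2.\tag{2}$$

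Let $D_J(P)=\{Q:\phi_J(Q)\le f(P)\}$. If $P$ is not a vertex, $D_I(P)$ is Ostresh's ball, and its center is the Weiszfeld iterate $W(P)=P-G_I/s_I$. If $a_J\le0$, then $D_J(P)=\{P\}$. If $a_J>0$, then $\phi_J$ is minimized at
$$C_J=P-\frac{a_J}{s_J}\frac{G_J}{\|G_J\|},\qquad\text{and}\qquad f(P)-\phi_J(C_J)=\frac{a_J^2}{2s_J}.\tag{3}$$
Ostresh's hull is spanned by $P$ and the points $2C_J-P$, each of which lies in the corresponding $D_J(P)$.

Call a step from $P$ to $Q$ a *ball step* if $Q\in D_I(P)$; at a vertex the only ball step is $Q=P$. Call it a *certified step* if $Q$ lies in the convex hull of the union of all the sets $D_J(P)$. Certified steps thus include the ball, the hull, and all mixtures of the two. A *ball sequence* or *certified sequence* $P_0,\dots,P_N$, $N\ge1$, is one made of such steps. Its *descent* is $\Delta=f(P_0)-f(P_N)$.

## 2. THE SPEED LIMIT AND THE WEISZFELD ALGORITHM

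BY (1), a ball step that changes the distances to the vertices must lower $f$ by a corresponding amount. Ostresh used this to prove that descent is strict. It also means that where little descent is available, little movement is possible.

THEOREM 1 (*Speed Limit*). (a) *Every certified sequence satisfies*
$$\sum_i w_i\frac{\bigl(r_i(P_0)-r_i(P_N)\bigr)_+^2}{r_i(P_0)}\le 2N\Delta .$$
(b) *Every ball sequence satisfies*
$$\sum_i w_i\frac{\bigl(r_i(P_0)-r_i(P_N)\bigr)^2}{\max\{r_i(P_0),r_i(P_N)\}}\le 2N\Delta .$$

*Proof.* For a ball step, (1) gives
$$f(P)-f(Q)\ge\sum_i w_i\frac{(r_i-r_i(Q))^2}{2r_i}.\tag{4}$$
For a certified step, consider
$$\Psi(Q)=\sum_i w_i\left[r_i(Q)+\frac{(r_i-r_i(Q))_+^2}{2r_i}\right].$$
The bracket is a convex nondecreasing function of $r_i(Q)$, since for $r_i>0$ its derivative is $\min\{1,r_i(Q)/r_i\}$. (Up to normalization it is the function of HUBER.[5]) Hence $\Psi$ is convex. Comparing term by term with (1) shows that $\Psi\le\phi_J$ for every $J$. So $\Psi\le f(P)$ on every $D_J(P)$, and therefore on their convex hull. This proves (4) for certified steps, with positive parts in the numerators.

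Now fix $i$ and put $t_n=r_i(P_n)$, $c=\max(t_0,t_N)$ and $\bar t_n=\min(t_n,c)$. We may assume $c>0$. If $t_n>0$, then
$$(\bar t_n-\bar t_{n+1})^2/c\le(t_n-t_{n+1})^2/t_n.\tag{5}$$
This is clear if $t_n\le c$, or if $t_n$ and $t_{n+1}$ are both at least $c$. In the remaining case $t_{n+1}<c<t_n$, and $(t-t_{n+1})^2/t$ increases for $t\ge t_{n+1}$.

In a ball sequence $t_n=0$ forces $t_{n+1}=0$, so (5) always holds. By the Cauchy–Schwarz inequality,
$$(t_0-t_N)^2/c\le N\sum_n(t_n-t_{n+1})^2/t_n .$$
Multiply by $w_i$, sum over $i$, and apply (4) to obtain (b). Inequality (5) also holds with positive parts on both sides, even when $t_n=0$, and the same argument gives (a). ∎

To use the speed limit globally we convert it into a bound on Euclidean distance. For $d>0$ let
$$\Omega(P,d)=\sum_i \frac{w_id^2}{r_i(P)+d}.$$
This increases with $d$. Moreover $\Omega(P,\theta d)\le\theta\,\Omega(P,d)$ for $\theta\le1$, and $\Omega(P,\theta d)\le\theta^2\,\Omega(P,d)$ for $\theta\ge1$.

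LEMMA 1. *If a ball sequence has $\Delta>0$, there is a point $X$ on the segment $P_0P_N$ with*
$$f(X)\le f(P_N),\qquad \Omega(P_0,\|X-P_0\|)\le 8N\Delta .$$

*Proof.* Let $d=\|P_N-P_0\|$, let $Y$ be the midpoint of the segment, and let $\Delta'=f(P_0)-f(Y)$. Let $r,r',\bar r$ be the distances from one vertex to $P_0,P_N,Y$. The parallelogram law and $2\bar r\le r+r'$ give
$$d^2-(r-r')^2=(r+r')^2-4\bar r^2\le2(r+r')(r+r'-2\bar r).$$
Divide by $r+r'$, which is at most $2(r+d)$, and sum with the weights. By Theorem 1(b),
$$\tfrac12\Omega(P_0,d)\le2N\Delta+2(2\Delta'-\Delta),$$
that is, $\Omega(P_0,d)\le4(N-1)\Delta+8\Delta'$.

If $\Delta'\le\Delta$, take $X=P_N$. Otherwise take $X=P_0+\theta(P_N-P_0)$ with $\theta=\Delta/(2\Delta')<1/2$. Convexity on the segment $P_0Y$ gives $f(X)\le f(P_0)-2\theta\Delta'=f(P_N)$, and $\Omega(P_0,\theta d)\le2(N-1)\Delta+4\Delta$. ∎

THEOREM 2. *Let $P_0,\dots,P_N$ be a ball sequence. Let $Z_0=P_0$ and $Z_{l+1}=W(Z_l)$, and suppose that none of $Z_0,\dots,Z_{n-1}$ is a vertex. Then*
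$$f(Z_n)-f(P_N)\le 4\Gamma\,\frac Nn\,\Delta,\qquad\text{where}\quad \Gamma=\max_{i,\ l<n}\frac{r_i(P_0)+\|P_N-P_0\|}{r_i(Z_l)}.$$

*Proof.* We may assume $\Delta>0$. Take $X$ from Lemma 1 and put $d=\|X-P_0\|$. At any $P$ that is not a vertex, (1) and (2) give
$$f(W(P))+\tfrac12s_I\|X-W(P)\|^2\le\phi_I(X)\le f(X)+\tfrac12s_I\|X-P\|^2,$$
which is the basic inequality of Beck and Sabach.[1] Apply it at each $Z_l$, divide by $s_I(Z_l)$, and sum. Since $f(Z_l)$ is nonincreasing,
$$\bigl(f(Z_n)-f(X)\bigr)\sum_{l<n}1/s_I(Z_l)\le d^2/2 .$$
Finally, $s_I(Z_l)d^2\le\Gamma\,\Omega(P_0,d)\le8\Gamma N\Delta$. ∎

If $M$ is not a vertex, then $\Gamma\to1$ as $P_0\to M$, uniformly in $n$ and in the ball sequence, because all the points involved lie in $\{f\le f(P_0)\}$. Near such a minimum we can determine the power of ball steps almost exactly. Let
$$S=\frac1{s}\sum_i\frac{w_i}{r_i(M)}\,u_i(M)u_i(M)^{\mathsf T},\qquad s=s_I(M).$$
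This is the Jacobian of $W$ at $M$. Its eigenvalues $q_1\ge q_2\ge\cdots\ge0$ sum to $1$, and $q_1<1$ is the local rate of the Weiszfeld algorithm. Put
$$\sigma(x,z)=x\cdot Sz,\qquad \langle x,z\rangle=x\cdot z-\sigma(x,z),\qquad \rho(x)=\frac{\sigma(x,x)}{\langle x,x\rangle}.$$
The Hessian of $f$ at $M$ is the positive definite form $s\langle\cdot,\cdot\rangle$. Note that $q_2<1/2$ unless the vertices are coplanar and $q_1=q_2=1/2$.

THEOREM 3. *Suppose that $M$ is not a vertex and that $q_2<1/2$. Fix $x\ne0$. For all sufficiently small $\tau>0$, the point $M$ can be reached exactly from $M+\tau x$ by ball steps, and the least number of steps is $\lceil\rho(x)\rceil$ or $\lceil\rho(x)\rceil+1$.*

*Proof.* Apply Theorem 1(b) with $P_0=M+\tau x$ and $P_N=M$. The left side is $\tau^2s\,\sigma(x,x)+o(\tau^2)$, and $2\Delta=\tau^2s\langle x,x\rangle+o(\tau^2)$. Hence $N\ge\rho(x)-o(1)$, and the lower bound follows because $N$ is an integer.

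For the upper bound, take $P=M+\tau y$ and $Q=M+\tau z$. Then
$$\phi_I(Q)-f(P)=\tau^2s\bigl[\langle y,z-y\rangle+\tfrac12\|z-y\|^2\bigr]+o(\tau^2).$$
So this is a ball step for all small $\tau$ provided that
$$\langle z,z\rangle+\sigma(z-y,z-y)<\langle y,y\rangle.\tag{6}$$
It suffices to join $x$ to $0$ by at most $\lceil\rho(x)\rceil+1$ moves satisfying (6). The move from $y$ to $0$ is allowed when $\rho(y)<1$, so assume $\rho(x)\ge1$.

Choose any two-dimensional subspace containing $x$. In it choose a $\langle\cdot,\cdot\rangle$-orthonormal basis that diagonalizes $\sigma$, with diagonal entries $\lambda_1\ge\lambda_2\ge0$. The minimax principle gives $\lambda_j\le q_j/(1-q_j)$. Since $q_1+q_2\le1$ and $q_2<1/2$,
$$\lambda_1\lambda_2\le1,\qquad\lambda_2<1 .$$
In this basis write $e_\alpha=(\cos\alpha,\sin\alpha)$ and $\rho_\alpha=\rho(e_\alpha)=\lambda_1\cos^2\alpha+\lambda_2\sin^2\alpha$. After changing signs of basis vectors, $x$ is a positive multiple of $e_{\alpha_0}$ with $0\le\alpha_0\le\pi/2$.

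Let $0\le\alpha<\beta\le\pi/2$ with $\rho_\alpha\ge1$, and put $b=\sigma(e_\alpha,e_\beta)\ge0$. For the move from $e_\alpha$ to $\theta e_\beta$, condition (6) reads
$$(1+\rho_\beta)\theta^2-2b\theta+\rho_\alpha-1<0 .$$
It has a solution $\theta>0$ if $b^2>(1+\rho_\beta)(\rho_\alpha-1)$. Since $b^2=\rho_\alpha\rho_\beta-\lambda_1\lambda_2\sin^2(\beta-\alpha)$, this requirement is
$$\rho_\alpha-\rho_\beta+\lambda_1\lambda_2\sin^2(\beta-\alpha)<1 .$$
Now $\sin^2(\beta-\alpha)\le\sin(\beta-\alpha)\sin(\beta+\alpha)=\cos^2\alpha-\cos^2\beta$. Put $V(\alpha)=\rho_\alpha+\cos^2\alpha$, a continuous decreasing function. As (6) is homogeneous, we can move from any point of the ray $\alpha$ to the ray $\beta$ whenever $V(\alpha)-V(\beta)<1$.

There is an $\alpha^*\in[\alpha_0,\pi/2)$ with $\rho_{\alpha^*}=1$, and $V(\alpha_0)-V(\alpha^*)<\rho(x)$ because $\cos\alpha^*>0$. Choose $\beta^*$ slightly greater than $\alpha^*$, so that $\rho_{\beta^*}<1$ and still $V(\alpha_0)-V(\beta^*)<\rho(x)$. Cut $[\alpha_0,\beta^*]$ into $\lceil\rho(x)\rceil$ intervals on each of which $V$ falls by less than $1$. Move through the corresponding rays until $\rho<1$, and then move to $0$. ∎

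The largest value of $\rho$ is $q_1/(1-q_1)$. From the worst direction, therefore, the fastest ball sequence takes $1/(1-q_1)$ steps, to within one. When $q_1$ is near $1$, this is about the number of steps in which the Weiszfeld algorithm divides its error by $e$.

## 3. A RULE FOR DELETING VERTICES

THE FACTOR $\Gamma$ in Theorem 2 reflects the well-known slowness of the Weiszfeld algorithm near a vertex. Deletion avoids this difficulty, and only $m$ of the subsets need be examined.

For $t\ge0$ let $J(t)=\{i:r_i(P)>t\}$, $a(t)=a_{J(t)}$ and $s(t)=s_{J(t)}$. If $P\neq M$, the optimality test gives $a(0)>0$. Among the sets $J(t)$ with $a(t)>0$, choose one that maximizes the guaranteed descent $a(t)^2/(2s(t))$ in (3). Call this set $J$ and the maximum $\gamma$, and put $T(P)=C_J$. Put $T(M)=M$.

We call the iteration $Z_{n+1}=T(Z_n)$ the *nearest-first algorithm*. Its steps are certified, it has no parameters, and by sorting the distances and forming partial sums a step costs $O(mp+m\log m)$ operations. For the chosen set we write
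$$a=a_J,\qquad v=-G_J/\|G_J\|,\qquad h=T(P)-P=(a/s_J)\,v .$$
Thus $G_J=-(a+w_K)v$ and $2\gamma=a\|h\|=s_J\|h\|^2$. Also $f(P)-f(T(P))\ge\gamma$, and by the choice of $J$,
$$a(t)\le\sqrt{2\gamma s(t)}\qquad\text{for all }t\ge0.\tag{7}$$

We need one elementary estimate. If $Q=P+de$ with $\|e\|=1$, $d>0$ and $r_i>0$, then
$$\frac{dr_i}{d+r_i}(1-u_i\cdot e)\le d+r_i-r_i(Q)\le\min(d,r_i)\,(1-u_i\cdot e).\tag{8}$$
Indeed, $(d+r_i)^2-r_i(Q)^2=2dr_i(1-u_i\cdot e)$, and $d+r_i+r_i(Q)$ lies between $2\max(d,r_i)$ and $2(d+r_i)$.

Each quantity $a(t)$ was introduced to bound $f$ from above. Taken together, they also bound it from below.

LEMMA 2. *Let $\delta=f(P)-f(X)>0$ and $d=\|X-P\|$. Then*
$$\delta\le\int_0^d a(t)\,dt,\qquad\text{and consequently}\qquad \delta^2\le\tfrac83\,\gamma\,\min\{wd,\ 2\Omega(P,d)\}.$$

*Proof.* Let $e=(X-P)/d$. The upper bound in (8) says that $r_i-r_i(X)$ is at most the integral over $[0,d]$ of the function equal to $-u_i\cdot e$ for $t<r_i$ and to $-1$ for $t\ge r_i$. This is also true if $r_i=0$. Summing with the weights,
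$$\delta\le\int_0^d\bigl(-G_{J(t)}\cdot e-w_{I-J(t)}\bigr)dt\le\int_0^da(t)\,dt .$$
By (7) and the Cauchy–Schwarz inequality,
$$\delta^2\le2\gamma\int_0^dt^{-1/2}dt\int_0^dt^{1/2}s(t)\,dt=\tfrac83\gamma\sqrt d\sum_{r_i>0}\frac{w_i}{r_i}\min(d,r_i)^{3/2}\le\tfrac83\gamma\sum_i\frac{w_id^2}{\max(d,r_i)}.$$
The last sum is at most $wd$ and at most $2\Omega(P,d)$. ∎

THEOREM 4. *Let $N\ge1$.*

(a) *For every problem and every starting point, the nearest-first algorithm satisfies*
$$f(Z_N)\le(1+32/N)\,f(M).$$

(b) *There is a problem with three vertices in the plane on which every certified sequence starting at the center of gravity satisfies*
$$f(P_N)>\bigl(1+1/(20N)\bigr)f(M).$$

*Proof.* Part (b) is the first example of Section 4. For (a), we first show that
$$f(T(P))\le15f(M)\qquad\text{for every }P.\tag{9}$$
Let $d=\|P-M\|>0$ and $\eta=f(M)/(wd)$. If $\eta\ge1/14$, then already $f(P)\le f(M)+wd\le15f(M)$. So let $\eta<1/14$.

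Put $J'=J(d/2)$. Every $k\notin J'$ has $r_k(M)\ge d/2$, so $J'$ is not empty. We have
$$f(P)-\phi_{J'}(M)=\sum_{j\in J'}w_j\frac{r_j^2-r_j(M)^2}{2r_j}-\sum_{k\notin J'}w_kd .$$
For $j\in J'$, the inequalities $r_j\ge d-r_j(M)$ and $r_j(M)\le3r_j$ show that the fraction is at least $d/2-2r_j(M)$. For $k\notin J'$ we have $-d\ge d/2-3r_k(M)$. The whole expression is thus at least $wd/2-3f(M)>0$. Hence $a_{J'}>0$, and the chosen step satisfies
$$w_J\|h\|\ge a\|h\|=2\gamma\ge wd(1-6\eta).$$
In particular $\|h\|\ge d(1-6\eta)$.

In the other direction, $w_J^2\le s_Jf_J(P)\le s_J(w_Jd+f(M))$, so
$$\|h\|\le w_J/s_J\le d+f(M)/w_J .$$
The last two displays give $w_J\ge w(1-7\eta)\ge w/2$, and then $\|h\|\le d(1+2\eta)$.

To control the direction we use the inequality $\bigl\|y/\|y\|-z/\|z\|\bigr\|\le2\|y-z\|/\|z\|$ twice. With $e=(M-P)/d$, it gives $\|u_j+e\|\le2r_j(M)/d$, whence $\|G_J+w_Je\|\le2\eta w$. It then gives $\|v-e\|\le4\eta w/w_J\le8\eta$. Therefore
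$$\|T(P)-M\|\le6\eta d+8\eta d=14f(M)/w,$$
which proves (9).

Now let $\epsilon_n=f(Z_n)/f(M)-1$. Since $w\|Z_n-M\|\le f(Z_n)+f(M)$, Lemma 2 with $X=M$ gives
$$\epsilon_{n+1}\le\epsilon_n-\frac{3\epsilon_n^2}{8(2+\epsilon_n)},$$
and the right side increases with $\epsilon_n$. By (9), $\epsilon_2\le\epsilon_1\le14$, so (a) holds for $N=1,2$. If $n\ge2$ and $\epsilon_n\le32/n$, then
$$\epsilon_{n+1}\le\frac{32}n-\frac{192}{n(n+16)}\le\frac{32}{n+1}.\qquad∎$$

We turn to the comparison on an individual problem. A deletion step can move away from a point $X$ at which $f$ is lower, so the proof of Theorem 2 does not carry over. The next lemma bounds the loss by the descent actually made.

LEMMA 3. *Let $\delta=f(P)-f(X)>0$, $d=\|X-P\|$, and $g=f(P)-f(T(P))$. There is a point $X'$ with*
$$f(X')\le f(X)+7g,\qquad\|X'-T(P)\|\le d\,(1+28g/\delta).$$

*Proof.* Write $x=X-P=\xi v+y$, with $y$ perpendicular to $v$.

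*Case 1: $\|h\|\ge d/2$.* Take $X'=X+h$, which is at distance $d$ from $T(P)$. By (2), the triangle inequality for the deleted vertices, and $\|x+h\|\le3\|h\|$,
$$f(X')-f(X)\le G_J\cdot h+w_K\|h\|+\tfrac12s_J\|x+h\|^2\le-2\gamma+9\gamma\le7g .$$

*Case 2: $\|h\|<d/2$ and $\xi\ge d/4$.* Take $X'=X$. Then $\|x-h\|^2=d^2-2\xi\|h\|+\|h\|^2\le d^2$.

*Case 3: $\|h\|<d/2$ and $\xi<d/4$.* Again take $X'=X$. Since $\|x-h\|\le d+\|h\|$, it suffices to prove that $\delta\le28gd/\|h\|$. The lower bound in (2) gives
$$\delta\le a\xi+\sum_Kw_k\bigl(r_k-r_k(X)+\xi\bigr).\tag{10}$$
Let $L=\{k\in K:r_k>d/4\}$ and $\omega=w_{K-L}$. For $k\in K-L$, the parenthesis in (10) is at most $2r_k-d+\xi\le-d/4$.

For $k\in L$, put $c_k=1-u_k\cdot v$, and let $z_k$ be the distance from $x$ to the line spanned by $u_k$. Then $\|y\|\le z_k+d\|u_k-v\|$, so $z_k^2\ge\|y\|^2/2-2d^2c_k$. From $r_k(X)^2=(r_k+u_k\cdot x)^2+z_k^2$ and $r_k+d\le5r_k$ we get
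$$r_k(X)-r_k-u_k\cdot x\ge\frac{z_k^2}{2(r_k+d)}\ge\frac{\|y\|^2}{20r_k}-dc_k .$$
Also $\xi-u_k\cdot x=\xi c_k-u_k\cdot y$. Let $\lambda=\sum_Lw_kc_k$, and let $b$ be the length of the component of $G_L$ perpendicular to $v$. Substituting in (10),
$$\delta\le\tfrac14ad-\tfrac14\omega d+\tfrac54\lambda d+b\|y\|-\tfrac1{20}s_L\|y\|^2.\tag{11}$$

We bound $b$ by using the choice of $J$. If $L$ is not empty, then $J\cup L=J(d/4)$. The vector $G_{J\cup L}$ has component $-(a+\omega+\lambda)$ along $v$ and a perpendicular component of length $b$. So (7) at $t=d/4$ gives
$$\tfrac{15}{17}\omega+\tfrac8{17}b\le\sqrt{\omega^2+b^2}\le\omega+\sqrt{2\gamma(s_J+s_L)}\le\omega+a+\sqrt{2\gamma s_L}.$$
Hence $b\le\frac14\omega+\frac{17}8\bigl(a+\sqrt{2\gamma s_L}\bigr)$, which also holds if $L$ is empty. Next,
$$\tfrac{17}8\sqrt{2\gamma s_L}\,\|y\|-\tfrac1{20}s_L\|y\|^2\le10\left(\tfrac{17}8\right)^2\gamma\le46\gamma .$$
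Since $\|y\|\le d$ and $\gamma=a\|h\|/2\le ad/4$, inequality (11) now yields
$$\delta\le\left(\tfrac14+\tfrac{17}8+\tfrac{46}4\right)ad+\tfrac54\lambda d\le28d\left(\tfrac12a+\tfrac13\lambda\right).$$
Finally, $\|h\|<2r_k$ for $k\in L$. By (1) and the lower bound in (8),
$$g\ge\gamma+\sum_Lw_k\frac{\|h\|r_k}{\|h\|+r_k}c_k\ge\|h\|\left(\tfrac12a+\tfrac13\lambda\right).$$
The last two displays give $\delta\le28gd/\|h\|$. ∎

THEOREM 5. *Let $P_0,\dots,P_N$ be any ball sequence, and let $Z_0=P_0,Z_1,\dots$ be the nearest-first iterates. Then*
$$f(P_0)-f(Z_N)\ge\tfrac1{100}\bigl(f(P_0)-f(P_N)\bigr).$$

*Proof.* Put $g_n=f(Z_n)-f(Z_{n+1})$, and suppose that $\sum_{n<N}g_n<\Delta/100$. Take $X_0$ from Lemma 1, and obtain $X_{n+1}$ from $X_n$ by Lemma 3 at $Z_n$. Write $\delta_n=f(Z_n)-f(X_n)$ and $d_n=\|X_n-Z_n\|$. Since $\delta_0\ge\Delta$ and $\delta_{n+1}\ge\delta_n-8g_n$, the construction continues for all $n\le N$, with
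$$\delta_n>0.92\,\Delta,\qquad d_n^2\le d_0^2\exp(0.56/0.92)<1.84\,d_0^2 .$$

We must also allow for the change in the first argument of $\Omega$. For $0\le r'<r$,
$$\frac d{\sqrt{r'+d}}-\frac d{\sqrt{r+d}}\le\frac{d\,(r-r')}{2(r'+d)\sqrt{r+d}}\le\frac{r-r'}{2\sqrt r},$$
while for $r'\ge r$ the left side is nonpositive. The sequence $Z_0,\dots,Z_n$ is certified, so Minkowski's inequality and Theorem 1(a) give
$$\sqrt{\Omega(Z_n,d_0)}\le\sqrt{\Omega(P_0,d_0)}+\tfrac12\sqrt{2N\Delta/100}<2.9\sqrt{N\Delta}.$$
Hence $\Omega(Z_n,d_n)<1.84\,(2.9)^2N\Delta<15.5\,N\Delta$. By Lemma 2,
$$g_n\ge\frac{3\delta_n^2}{16\,\Omega(Z_n,d_n)}>\frac{3(0.92)^2}{248}\cdot\frac\Delta N>\frac{\Delta}{100N}$$
for every $n<N$. Summing contradicts the supposition. ∎

Suppose, for instance, that from every point of $\{f\le f(Z_0)\}$ some sequence of $N$ ball steps halves $f-f(M)$. Then the nearest-first algorithm multiplies this gap by at most $199/200$ every $N$ steps, and so halves it every $140N$ steps. No attempt has been made to optimize the constants.

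## 4. EXAMPLES

WE GIVE three examples, all in the plane.

The first proves Theorem 4(b). Put $\eta=1/(4N)$ and $\theta=1/(100N^2)$. Place weight $1+\eta$ at $A_1=(0,0)$ and weight $1/2$ at each of $(1,\theta)$ and $(1,-\theta)$. The triangle inequality gives
$$f(Q)\ge f(A_1)+\eta\|Q\|,$$
so $M=A_1$ and $f(M)=\sqrt{1+\theta^2}$. The center of gravity is $P_0=(b,0)$ with $b=1/(2+\eta)\ge4/9$, and $f(P_0)\le1+\eta b+\theta$.

For a certified sequence put $z=b-\|P_N\|$, so that $\Delta\le\eta z+\theta$. If $z\ge b/2$, the term $i=1$ of Theorem 1(a) gives
$$(1+\eta)\frac{z^2}b\le2N(\eta z+\theta)=\frac z2+\frac1{50N}.$$
This is impossible, because $z^2/b\ge z/2$ and $\eta z^2/b\ge1/(36N)$. Hence $\|P_N\|>b/2$, and
$$f(P_N)-f(M)>\frac{\eta b}2\ge\frac1{18N}>\frac{f(M)}{20N}.$$

The second example illustrates Theorem 3. Place equal weights at the four points $(\pm1,\pm1/10)$. Then $M=(0,0)$, the eigenvalues of $S$ are $100/101$ and $1/101$, and $\rho=100$ along the first axis. From a point of that axis close to $M$, the shortest ball sequence to $M$ has $100$ or $101$ steps. Deletion cannot reduce this below $50$, by Theorem 1(a), since two of the four vertices are being approached. For comparison, $100$ Weiszfeld steps multiply the distance to $M$ by about $0.37$, and $100$ doubled steps by about $0.14$. Ball steps along the gradient never leave the axis, where the balls near $M$ do not contain $M$. The shortest sequence is therefore a nongradient one.

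The third example concerns the procedure with which Ref. [10] closes. That procedure deletes the single nearest vertex whenever $a_J>0$, and its effect on the rate of convergence was left open. Place unit weights at $A_1=(-1/4,0)$, $A_2=(0,1)$ and $A_3=(0,-1)$, and let $J=\{2,3\}$. Since $\|G_J(A_1)\|=2/\sqrt{17}<1$, we have $M=A_1$. At $P=(x,0)$ with $1/\sqrt3<x\le1$, the nearest vertex is $A_1$, and
$$a_J=\frac{2x}{\sqrt{1+x^2}}-1>0,\qquad C_J=\left(\tfrac12\sqrt{1+x^2},\ 0\right).$$
Started at $(1,0)$, the procedure stays in this interval and converges to the nonoptimal point $(1/\sqrt3,0)$. A deletion that is merely permissible can thus destroy convergence. The nearest-first algorithm avoids this by comparing the descents guaranteed by the different deletions.

Two questions remain open. We do not know whether the fraction $1/100$ in Theorem 5 can be raised to $1-\epsilon$ by allowing the nearest-first algorithm $O(N/\epsilon)$ steps, as Theorem 2 suggests. Nor do we know whether some equally simple rule obtains a fixed fraction of the descent of every *certified* sequence on every problem.
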